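# Generic strong convergence of a Mann type iteration for m-accretive operators in separable Banach spaces, and a criterion for asymptotic regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration $x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n$, with $\limsup\alpha_n<1$, for an accretive operator $A$ satisfying the range condition on a closed convex set. First, we show that it is asymptotically regular for all such operators with a zero, in all Banach spaces, if and only if $(1+\alpha_nr_n)/(r_0^2+\dots+r_n^2)^{1/2}\to0$. This condition also gives weak convergence in reflexive Opial spaces. Next, let $A$ be m-accretive in an arbitrary separable Banach space and let $\sum r_n^2=\infty$. We prove that the iteration for $f\in Ax$ converges strongly, from every initial point, for all $f\in R(A)$ outside a $\sigma$-porous set depending only on $A$. No compactness and no property of the norm are assumed. A Baire category version holds in every Banach space with the fixed point property.

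*2020 Mathematics Subject Classification.* 47H06, 47H09, 47J25, 54E52.

*Key words and phrases.* Accretive operator, resolvent, Mann type iteration, asymptotic regularity, porous set, strong convergence.

## 1. Introduction

Let $E$ be a real Banach space. We identify an operator $A:D(A)\subset E\to2^E$ with its graph and write $R(A)$ for its range. It is *accretive* if
$$\|x-y\|\le\|x-y+t(u-v)\|\qquad\text{for all }(x,u),(y,v)\in A,\ t>0, \tag{1.1}$$
and *m-accretive* if, in addition, $R(I+rA)=E$ for all $r>0$. More generally, we consider accretive operators for which there is a nonempty closed convex set $K$ with
$$\overline{D(A)}\subset K\subset\bigcap_{r>0}R(I+rA). \tag{1.2}$$
For an m-accretive operator we take $K=E$.

The zeros of $A$ are the equilibria of the evolution equation $u'+Au\ni0$. To approximate them, one combines the averaging of Mann [12] with the resolvents $J_r=(I+rA)^{-1}$:
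$$x_0\in K,\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n,\quad n\ge0. \tag{1.3}$$
Here $\alpha_n\in[0,1)$ and $r_n>0$, and it is customary to assume
$$\limsup_{n\to\infty}\alpha_n<1. \tag{1.4}$$
We call $\{x_n\}$ *asymptotically regular* if $\|x_n-J_rx_n\|\to0$ for every $r>0$.

Suppose that $A$ has a zero. For $\alpha_n=0$ in Hilbert space, Brézis and Lions [2] proved weak convergence when $\sum r_n^2=\infty$; see [3] for a recent refinement. Güler [6] showed that strong convergence can fail, and Nevanlinna and Reich [13] obtained it under an additional condition on $A$. Kamimura and Takahashi [8] proved weak convergence of (1.3) under (1.4) and $\liminf r_n>0$, in uniformly convex spaces with Opial's condition or a Fréchet differentiable norm; see also [5].

Such geometric hypotheses exclude $L^1$ and spaces of continuous functions, where many accretive operators arise. Wang and Song [20] proved asymptotic regularity in an arbitrary Banach space under either of the following conditions:

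- (a) $\alpha_n\to0$ and $r_n\to\infty$;
- (b) $0<\liminf\alpha_n\le\limsup\alpha_n<1$, $\liminf r_n>0$ and $r_n/r_{n+1}\to1$.

They deduced weak convergence in reflexive Opial spaces, and strong convergence when $K$ is compact.

Their work suggests two questions. Exactly which parameters give asymptotic regularity in all Banach spaces? And what remains of strong convergence when compactness is also given up? We treat both questions under (1.4).

Firstly, we prove that the exact condition for asymptotic regularity is
$$\lim_{n\to\infty}\frac{1+\alpha_nr_n}{s_n}=0,\qquad\text{where } s_n=(r_0^2+\dots+r_n^2)^{1/2} \tag{1.5}$$
(Theorem 3.3). It contains (a) and (b). When $\liminf\alpha_n>0$, it is Feller's condition from the central limit theorem, for summands with standard deviations $r_n$. Large steps can therefore be harmful: the choice $\alpha_n=1/2$, $r_n=2^n$ is admissible in uniformly convex spaces but not in general. The proof starts from the recursion of Kobayashi [11]. The idea of reading such a recursion as a random walk comes from work on a single nonexpansive mapping by Baillon and Bruck [1] and by Cominetti, Soto and Vaisman [4].

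Secondly, we fix an m-accretive operator $A$ and consider the equation $f\in Ax$. For $A-f$, the scheme (1.3) reads
$$x_0\in E,\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{r_n}(x_n+r_nf). \tag{1.6}$$
Suppose that $\sum r_n^2=\infty$. We prove that *in every separable Banach space, (1.6) converges strongly to a solution for all $f\in R(A)$ outside a $\sigma$-porous subset of $E$* (Theorem 4.4). This is informative whenever $R(A)$ is not itself $\sigma$-porous, for instance when it has an interior point.

In a space with the fixed point property, separable or not, we show under the same conditions that for generic $f$ the iterates are either unbounded or strongly convergent (Theorem 4.5). According to the recent preprint [14], every reflexive space has this property. Examples show that the conditions on $\sum r_n^2$ and on the space cannot be omitted.

The generic results in [17, 21] let the whole operator vary. Here the operator is arbitrary and fixed, and only the right-hand side varies. What we need is generic continuity of $A^{-1}$. In Hilbert space $A^{-1}$ is monotone, so this is known from Kenderov [9] and Preiss and Zajíček [16], whose porosity argument we adapt. In a Banach space $A^{-1}$ need not be accretive. The closest results known to us are Veselý's theorem [19] on generic continuity of $A$ itself in separable spaces, and Hochart's theorem [7] on generic uniqueness of the fixed point of $T+f$ for nonexpansive $T$ in finite dimension.

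## 2. Preliminaries

We write $B(x,\rho)$ for an open ball and $\rightharpoonup$ for weak convergence. For an accretive operator $A$ and a set $K$ as in (1.2), we use the following standard facts (see [18]):

- (i) $J_r:K\to K$ is nonexpansive, and its fixed point set is $A^{-1}0$;
- (ii) $(x-J_rx)/r\in AJ_rx$ for $x\in K$;
- (iii) $\|x-J_rx\|\le r\|u\|$ for $(x,u)\in A$.

For the iteration (1.3) we put
$$\lambda_n=1-\alpha_n,\qquad y_n=J_{r_n}x_n,\qquad\bar\alpha=\sup_n\alpha_n.$$
Thus (1.4) means $\bar\alpha<1$. With $y_{-1}=x_0$ and $\lambda_{-1}=1$, induction gives the convex combination
$$x_k=\sum_{i=-1}^{k-1}\pi_{ki}y_i,\qquad\pi_{ki}=\lambda_i\prod_{i<j<k}\alpha_j. \tag{2.1}$$

**Lemma 2.1.** *If $p\in A^{-1}0$, then $\{\|x_n-p\|\}$ is nonincreasing. If (1.4) holds, then $\lim\|y_n-p\|=\lim\|x_n-p\|$.*

*Proof.* By (i) and the triangle inequality,
$$0\le\lambda_n(\|x_n-p\|-\|y_n-p\|)\le\|x_n-p\|-\|x_{n+1}-p\|.\qquad\square$$

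The space $E$ satisfies *Opial's condition* if $z_n\rightharpoonup z$ implies $\limsup\|z_n-z\|<\limsup\|z_n-w\|$ for every $w\ne z$. The next lemma is the classical argument of Opial [15]; see also the proof of [20, Theorem 3.2].

**Lemma 2.2.** *Let $E$ be reflexive and satisfy Opial's condition, and let $T$ be a nonexpansive self-mapping of a closed convex set $K\subset E$. Let $\{z_n\}\subset K$ be bounded with $\|z_n-Tz_n\|\to0$. If $\lim\|z_n-p\|$ exists for each fixed point $p$ of $T$, then $\{z_n\}$ converges weakly to a fixed point of $T$.*

The space $E$ has the *fixed point property* if every nonexpansive self-mapping of a nonempty bounded closed convex subset has a fixed point. This property passes to closed subspaces. It holds in reflexive spaces with normal structure [10], and in all reflexive spaces by [14]. None of our proofs depends on [14].

**Lemma 2.3.** *Let $E$ have the fixed point property and let $A$ be accretive with $R(I+A)=E$. If $(z_n,g_n)\in A$, $\{z_n\}$ is bounded and $g_n\to f$, then $f\in R(A)$.*

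*Proof.* Put $Tx=J_1(x+f)$. Since $z_n=J_1(z_n+g_n)$, we have $\|z_n-Tz_n\|\le\|g_n-f\|\to0$. Hence $T$ maps the nonempty bounded closed convex set
$$\{x:\limsup_n\|x-z_n\|\le\sup_n\|z_n\|\}$$
into itself. A fixed point $p$ of $T$ satisfies $f\in Ap$. $\square$

We call $N\subset E$ *porous* if there is $\theta>0$ such that every ball $B(f,\rho)$ with $f\in N$ contains a ball of radius $\theta\rho$ disjoint from $N$. A set covered by countably many porous sets is *$\sigma$-porous*. Such a set is of the first category.

For $f\in R(A)$ define
$$\omega_A(f)=\inf_{\delta>0}\operatorname{diam}A^{-1}(B(f,\delta))\in[0,\infty],$$
and put $N(A)=\{f\in R(A):\omega_A(f)>0\}$. If $f\in R(A)\setminus N(A)$, then $A^{-1}f$ is a single point $p$, and
$$(z_n,g_n)\in A,\quad g_n\to f\quad\Longrightarrow\quad z_n\to p. \tag{2.2}$$

## 3. Weak convergence theorems

We begin with an estimate valid for all parameters and all norms.

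**Theorem 3.1.** *Let $A$ be accretive in a Banach space $E$, let $K$ satisfy (1.2), and let $\{x_n\}$ be given by (1.3). Fix $n\ge1$ and $r>0$, and put*
$$\mu=\max_{0\le k<n}\frac{\alpha_kr_k}{1-\alpha_k},\qquad\sigma=\Big(\sum_{k=0}^{n-1}(1-\alpha_k^2)r_k^2\Big)^{1/2}.$$
*Let $D$ be the largest distance from $x_0$ to the points $y_0,\dots,y_{n-1},J_rx_n$. Then*
$$\|x_n-J_rx_n\|\le\frac{2D(r+2\mu)}{\sigma}. \tag{3.1}$$
*In particular, if (1.4) holds and $p\in A^{-1}0$, then for all $n\ge0$,*
$$\|x_{n+1}-J_rx_{n+1}\|\le\frac{8\|x_0-p\|}{(1-\bar\alpha)^{3/2}}\cdot\frac{r+\max_{k\le n}\alpha_kr_k}{s_n}. \tag{3.2}$$

*Proof.* The points $x_0,\dots,x_n$ do not depend on $r_n$. We may therefore assume $r_n=r$, so that $y_n=J_rx_n$.

*Step 1. Comparison with two Markov chains.* Put $d(k,l)=\|y_k-y_l\|$ for $-1\le k,l\le n$. For $k,l\ge0$, apply (1.1) to the pairs given by (ii), with $t=r_kr_l/(r_k+r_l)$. Writing $\theta=r_l/(r_k+r_l)$ and using (2.1), we obtain
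$$
\begin{aligned}
d(k,l)&\le\|\theta(x_k-y_l)+(1-\theta)(y_k-x_l)\|\\
&\le\theta\sum_{i<k}\pi_{ki}d(i,l)+(1-\theta)\sum_{i<l}\pi_{li}d(k,i).
\end{aligned}\tag{3.3}
$$

Consider the following continuous time Markov chain on $\{-1,0,\dots,n\}$. It stays at a state $k\ge0$ for an exponential time of mean $r_k$, and then jumps to $i<k$ with probability $\pi_{ki}$. The state $-1$ is absorbing. Two independent copies are said to *meet* if at some time they occupy the same state $k\ge0$. Let $h(k,l)$ be the probability that copies started at $k$ and $l$ never meet.

We claim that $d\le Dh$. This is clear if $k=l$. It is also clear if one index is $-1$, since then $h=1$. In the remaining case the first copy jumps first with probability $\theta$, so $h(k,l)$ equals the last expression in (3.3) with $h$ in place of $d$. The claim follows by induction on $k+l$. Consequently,
$$\|y_n-x_n\|\le\sum_{l<n}\pi_{nl}d(n,l)\le DP, \tag{3.4}$$
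where $P$ is the probability of no meeting when the first copy starts at $n$ and the second has initial distribution $(\pi_{nl})_l$.

*Step 2. Moments of the delay between the copies.* Let $\tau_k$ and $\tau_k'$ be the times the two copies spend at $k$. By the product form of $\pi_{ki}$, all these times are independent. For $0\le k<n$, each equals $0$ with probability $\alpha_k$ and is otherwise exponential with mean $r_k$. Also, $\tau_n$ is exponential with mean $r$, and $\tau_n'=0$.

Put $T_k=\tau_k+\dots+\tau_n$ and $T_{n+1}=0$, and define $T_k'$ likewise. The copies meet at $k$ exactly when $[T_{k+1},T_k)$ and $[T'_{k+1},T'_k)$ intersect. Let $\Omega_k$ be the event that they meet at none of $k,\dots,n$. Set
$$U_k=|T_k-T_k'|\,\mathbf 1_{\Omega_k},$$
$$P_k=\mathbb P(\Omega_k),\qquad a_k=\mathbb EU_k,\qquad b_k=\mathbb EU_k^2,\qquad c_k=\mathbb EU_k^3.$$
Then $P=P_0\le\dots\le P_n=1$ and $(a_n,b_n,c_n)=(r,2r^2,6r^3)$.

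Fix $0\le k<n$, condition on the times spent at the states above $k$, and suppose that $\Omega_{k+1}$ occurs. Put $w=U_{k+1}$. Let $\tau$ be the time spent at $k$ by the copy with the smaller of $T_{k+1},T'_{k+1}$, breaking ties in favor of the first copy. Let $\tau'$ be the time spent there by the other copy, and put $V=w+\tau'-\tau$. The variable $\tau'-\tau$ is symmetric, with variance
$$v_k=2(1-\alpha_k^2)r_k^2.$$
So the first three conditional moments of $V$ are $w$, $w^2+v_k$ and $w^3+3wv_k$.

If $\tau\le w$, there is no meeting at $k$ and $U_k=V$. Given $\tau>w$, the excess $\tau-w$ is exponential with mean $r_k$ and independent of $\tau'$. Let $\xi,\xi'$ be independent exponential variables of mean $1$. There are then two possibilities.

- With probability $\alpha_k$, we have $\tau'=0$. There is no meeting, and $U_k=-V$ has the law of $r_k\xi$.
- With probability $\lambda_k$, we have $\tau'>0$. The copies meet, $U_k=0$, and $V$ has the law of $r_k(\xi'-\xi)$.

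Let $q_k$ be the unconditional probability of $\Omega_{k+1}\cap\{\tau>w\}$. Since $\mathbb E\xi^m=m!$ and $\xi'-\xi$ is symmetric with variance $2$, we get
$$
\begin{aligned}
P_k&=P_{k+1}-\lambda_kq_k,\\
a_k&=a_{k+1}+2\alpha_kr_kq_k,\\
b_k&=b_{k+1}+v_kP_{k+1}-2\lambda_kr_k^2q_k,\\
c_k&=c_{k+1}+3v_ka_{k+1}+12\alpha_kr_k^3q_k.
\end{aligned}
$$
Eliminating $q_k$ and using $2r_k^2=v_k+2\alpha_k^2r_k^2$, we arrive at
$$
\begin{aligned}
a_k-a_{k+1}&=2(\alpha_kr_k/\lambda_k)(P_{k+1}-P_k),\\
b_k-b_{k+1}&=v_kP_k-2\alpha_k^2r_k^2(P_{k+1}-P_k),\\
c_k-c_{k+1}&=3v_ka_k+6\alpha_k^2r_k^2(a_k-a_{k+1}).
\end{aligned}\tag{3.5}
$$

*Step 3. Summation.* Put $M=r+2\mu$. We have $\sum_{k<n}v_k=2\sigma^2$, $\sum_{k<n}(P_{k+1}-P_k)\le1$ and $\alpha_kr_k\le\mu\le M/2$. Summing the three lines of (3.5) gives, in turn,
$$r=a_n\le\dots\le a_0\le M,\qquad b_0\ge2\sigma^2P-M^2/2,$$
$$c_0\le6r^3+6\sigma^2M+6\mu^2(a_0-r)\le6M(\sigma^2+M^2).$$
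By the Cauchy–Schwarz inequality, $b_0^2\le a_0c_0$. Therefore
$$2\sigma^2P\le M\sqrt{6(\sigma^2+M^2)}+M^2/2.$$
If $M\le\sigma/2$, the right side is at most $(\sqrt{15/2}+1/4)M\sigma<3M\sigma$. If $M>\sigma/2$, then $P\le1<2M/\sigma$. In both cases $P\le2M/\sigma$, and (3.4) yields (3.1).

Finally, if $p\in A^{-1}0$, then $D\le2\|x_0-p\|$ by Lemma 2.1 and (i). Since $1-\alpha_k^2\ge1-\alpha_k\ge1-\bar\alpha$, (3.2) follows from (3.1) with $n+1$ in place of $n$. $\square$

The term $\alpha_kr_k$ in (3.2) is unavoidable. In the next construction, the second component of the operator records the distance between $x_{n+1}$ and $y_n$ in the first component.

**Theorem 3.2.** *Let $E=\ell_\infty(\mathbb C)\times\ell_\infty(\mathbb R)$, regarded as a real space with the maximum norm. For any $\{\alpha_n\}\subset[0,1)$ and $\{r_n\}\subset(0,\infty)$, there are an m-accretive operator $A:E\to E$ with a zero and a point $x_0$ such that*
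$$\|x_{n+1}-J_rx_{n+1}\|\ge\frac{1-\alpha_n}{10(L+1/r)}\cdot\frac{1+\alpha_nr_n}{s_n}\qquad(n\ge0,\ r>0), \tag{3.6}$$
*where $L=\max\{2,1/r_0\}$ is a Lipschitz constant for $A$.*

*Proof.* Define $S$ on $\ell_\infty(\mathbb C)$ by $(Su)(j)=iu(j)/s_j$ for $j\ge0$. Then $\|S\|\le1/r_0$ and $\|(I+rS)^{-1}\|\le1$. Put
$$u_0=(1,1,\dots),\qquad w_n=(I+r_nS)^{-1}u_n,\qquad u_{n+1}=\alpha_nu_n+\lambda_nw_n.$$
Since $\|u_n\|\le1$, the formula $\Psi(u)(j)=\|u-u_{j+1}\|$ defines a nonexpansive mapping $\Psi:\ell_\infty(\mathbb C)\to\ell_\infty(\mathbb R)$. Set
$$A(u,t)=(Su,\ t-\Psi(u)).$$
This operator is $L$-Lipschitz and vanishes at $(0,\Psi(0))$. The mapping $I+rA$ is bijective, with inverse
$$J_r(u,t)=\Big(w,\ \frac{t+r\Psi(w)}{1+r}\Big),\qquad w=(I+rS)^{-1}u.$$
The inverse is nonexpansive, so $A$ is m-accretive. Starting from $x_0=(u_0,0)$, we obtain $x_n=(u_n,t_n)$, where all coordinates of $t_n$ are nonnegative.

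Fix $n$. For every $k$,
$$|u_{k+1}(n)|^2=\frac{1+\alpha_k^2r_k^2/s_n^2}{1+r_k^2/s_n^2}\,|u_k(n)|^2\ge e^{-r_k^2/s_n^2}|u_k(n)|^2.$$
Hence $|u_k(n)|\ge e^{-1/2}$ for $k\le n+1$. Looking at the $n$th coordinate and using $r_n\le s_n$, we find
$$\|Su_{n+1}\|\ge\frac1{\sqrt e\,s_n},\qquad\|u_n-w_n\|\ge\frac{r_n}{\sqrt{2e}\,s_n}.$$
Moreover, $\Psi(u_{n+1})(n)=0$ and $\Psi(w_n)(n)=\alpha_n\|u_n-w_n\|$. Thus
$$\|t_{n+1}-\Psi(u_{n+1})\|\ge t_{n+1}(n)\ge\lambda_n\frac{r_n}{1+r_n}\cdot\frac{\alpha_nr_n}{\sqrt{2e}\,s_n}.$$
If $\alpha_nr_n>1$, then $r_n/(1+r_n)>1/2$. The bounds for the two components therefore give
$$\|Ax_{n+1}\|\ge\frac{\lambda_n\max\{1,\alpha_nr_n\}}{2\sqrt{2e}\,s_n}\ge\frac{\lambda_n(1+\alpha_nr_n)}{10s_n}.$$
By (ii), $\|Ax\|\le\|Ax-AJ_rx\|+\|AJ_rx\|\le(L+1/r)\|x-J_rx\|$ for every $x$. This proves (3.6). $\square$

**Theorem 3.3.** *Assume (1.4). The following are equivalent.*

1. *For every Banach space, every accretive operator $A$ with $0\in R(A)$, every $K$ satisfying (1.2) and every $x_0\in K$, the sequence (1.3) is asymptotically regular.*
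2. *Condition (1.5) holds.*

*Proof.* Theorem 3.2 shows that the first statement implies the second. Conversely, (1.5) gives $s_n\to\infty$, and for $n\ge m\ge1$,
$$\frac{\max_{k\le n}\alpha_kr_k}{s_n}\le\frac{\max_{k<m}r_k}{s_n}+\sup_{k\ge m}\frac{\alpha_kr_k}{s_k}.$$
Letting $n\to\infty$ and then $m\to\infty$ shows that the right side of (3.2) tends to $0$. $\square$

Condition (a) implies (1.5) because $r_n\le s_n$. Condition (b) implies it because $r_n/r_{n+1}\to1$ gives $\liminf s_n^2/r_n^2\ge m$ for every $m$. Condition (1.5) also holds for every bounded sequence $\{r_n\}$ with $\sum r_n^2=\infty$, however irregular. If (1.4) holds and $\{\alpha_nr_n\}$ is bounded or nondecreasing, then (3.2) and (3.6) have the same order, so the rate is optimal.

**Theorem 3.4.** *Let $E$ be reflexive and satisfy Opial's condition. Let $A$ be accretive with $0\in R(A)$, and let $K$ satisfy (1.2). Assume (1.4), and assume that either (1.5) holds or $r_n\to\infty$. Then the sequence (1.3) converges weakly to a zero of $A$.*

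*Proof.* If (1.5) holds, combine Theorem 3.3 with Lemmas 2.1 and 2.2, taking $T=J_1$.

If $r_n\to\infty$, then (ii) and (iii) give $\|y_n-J_1y_n\|\le\|x_n-y_n\|/r_n\to0$. The same two lemmas show that $y_n\rightharpoonup p$ for some $p\in A^{-1}0$. In (2.1) we have $\pi_{ni}\le\bar\alpha^{\,n-i-1}\to0$ for each fixed $i$. Hence $x_n\rightharpoonup p$. $\square$

In particular, Theorem 3.4 covers all bounded and all monotone sequences $\{r_n\}$ with $\sum r_n^2=\infty$. We do not know whether it extends to all sequences with $\sum r_n^2=\infty$.

## 4. Strong convergence theorems

For strong convergence one subsequence of approximate zeros is enough, so we only need
$$\limsup_{n\to\infty}\alpha_n<1\qquad\text{and}\qquad\sum_{n=0}^\infty r_n^2=\infty. \tag{4.1}$$

**Lemma 4.1.** *Let $A$ be accretive, let $K$ satisfy (1.2), and assume (4.1). Suppose that the sequence (1.3) is bounded. Then there are indices $n_j\to\infty$ and pairs $(z_j,g_j)\in A$ such that $\{z_j\}$ is bounded, $g_j\to0$ and $\|y_{n_j}-z_j\|\to0$. If a subsequence of $\{z_j\}$ converges strongly to $p\in A^{-1}0$, then $x_n\to p$.*

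*Proof.* The sequence $y_n=x_n+(x_{n+1}-x_n)/\lambda_n$ is bounded. If $\{r_n\}$ is unbounded, choose $r_{n_j}\to\infty$ and take
$$z_j=y_{n_j},\qquad g_j=(x_{n_j}-y_{n_j})/r_{n_j}.$$

If $\{r_n\}$ is bounded, apply (3.1) with $r=1$ and with $r=r_n$. The numbers $D$ and $\mu$ stay bounded, while $\sigma\to\infty$. Hence $\|x_n-J_1x_n\|\to0$ and $\|x_n-y_n\|\to0$. Take $n_j=j$, $z_j=J_1x_j$ and $g_j=x_j-z_j$.

For the last assertion, the hypothesis gives $\liminf\|y_n-p\|=0$, and Lemma 2.1 applies. $\square$

This already extends [20, Theorems 4.1 and 4.3].

**Theorem 4.2.** *Let $A$ be accretive in a Banach space, with $0\in R(A)$, and let $K$ satisfy (1.2). Suppose that $J_1$ maps bounded subsets of $K$ to relatively compact sets, as it does when $K$ is compact. Under (4.1), the sequence (1.3) converges strongly to a zero of $A$.*

*Proof.* The sequence is bounded by Lemma 2.1. Take $(z_j,g_j)$ from Lemma 4.1. By (iii), $\|z_j-J_1z_j\|\le\|g_j\|\to0$. So a subsequence of $\{z_j\}$ converges to a fixed point $p$ of $J_1$, and Lemma 4.1 gives $x_n\to p$. $\square$

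We now remove compactness.

**Proposition 4.3.** *For every accretive operator $A$ in a separable Banach space $E$, the set $N(A)$ is $\sigma$-porous.*

*Proof.* For $a\in E$ and $\varepsilon>0$, let $N_{a,\varepsilon}$ be the set of all $f$ with the following two properties:

1. $A^{-1}f$ intersects $B(a,\varepsilon/4)$;
2. for every $\delta>0$ there is $(y,g)\in A$ with $\|g-f\|<\delta$ and $\|y-a\|\ge\varepsilon$.

If $\omega_A(f)>2\varepsilon$, then no set $A^{-1}(B(f,\delta))$ lies in a ball of radius $\varepsilon$, so the second property holds for every $a$. Hence the sets $N_{a,\varepsilon}$ cover $N(A)$ as $a$ runs through a countable dense set and $\varepsilon$ through the positive rationals. It remains to prove that each of them is porous.

Let $f\in N_{a,\varepsilon}$ and $\rho>0$. Choose $(y,g)\in A$ with $\|g-f\|<\rho/4$ and $\ell:=\|y-a\|\ge\varepsilon$. Put
$$t=\frac{2\ell}{\rho},\qquad c=g+\frac{y-a}{t}.$$
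Then $\|c-g\|=\rho/2$, so $B(c,\rho/4)\subset B(f,\rho)$.

Suppose that $B(c,\rho/4)$ contains a point $f'\in N_{a,\varepsilon}$. Choose $x'\in A^{-1}f'$ with $\|x'-a\|<\varepsilon/4\le\ell/4$. By (1.1),
$$\frac{3\ell}4<\|x'-y\|\le\|x'-y+t(f'-g)\|=\|x'-a+t(f'-c)\|<\frac\ell4+\frac\ell2.$$
This is a contradiction. Thus $N_{a,\varepsilon}$ is porous, with $\theta=1/4$. $\square$

**Theorem 4.4.** *Let $E$ be a separable Banach space and let $A$ be m-accretive in $E$. There is a $\sigma$-porous set $N\subset E$, depending only on $A$, with the following property. For each $f\in R(A)\setminus N$ the equation $f\in Ax$ has a unique solution $p$, and the sequence (1.6) converges strongly to $p$ for every $x_0\in E$ and all parameters satisfying (4.1).*

*Proof.* Take $N=N(A)$, which is $\sigma$-porous by Proposition 4.3. Let $f\in R(A)\setminus N$, so that $A^{-1}f=\{p\}$. The operator $A-f$ is m-accretive, with resolvents $x\mapsto J_r(x+rf)$ and with the zero $p$. By Lemma 2.1, $\{x_n\}$ is bounded.

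Apply Lemma 4.1 to $A-f$. It provides $z_j$ and $g_j\to0$ with $(z_j,f+g_j)\in A$. By (2.2), $z_j\to p$. The last assertion of Lemma 4.1 now gives $x_n\to p$. $\square$

By Güler's example [6], an exceptional set is needed even in $\ell_2$. We next turn to spaces that need not be separable.

**Theorem 4.5.** *Let $E$ be a Banach space with the fixed point property and let $A$ be m-accretive in $E$. There is a dense $G_\delta$ set $G\subset E$, depending only on $A$, such that the following holds for all $f\in G$, all $x_0\in E$ and all parameters satisfying (4.1).*

1. *If $f\in R(A)$, then (1.6) converges strongly to the unique solution of $f\in Ax$.*
2. *If $f\notin R(A)$, then (1.6) is unbounded.*

*Proof.* For $m\ge1$, let $F_m(A)$ be the set of all $f\in E$ such that for every $\delta>0$ there are $(y,g),(y',g')\in A$ with
$$g,g'\in B(f,\delta),\qquad\|y\|\le m,\qquad\|y-y'\|\ge1/m. \tag{4.2}$$
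Each $F_m(A)$ is closed. By Lemma 2.3, it is contained in $R(A)$, and hence in $N(A)$. Conversely, let $f\in N(A)$ and $p\in A^{-1}f$. If $m\ge\|p\|$ and $2/m<\omega_A(f)$, then (4.2) can be satisfied with $(y,g)=(p,f)$. Therefore
$$N(A)=\bigcup_{m\ge1}F_m(A). \tag{4.3}$$
This argument uses only accretivity, $R(I+A)=E$ and the fixed point property.

We claim that $F_m(A)$ has empty interior. Suppose that it contains $B(f_0,\rho)$. Choose inductively countable $\mathbb Q$-linear subspaces $Q_1\subset Q_2\subset\cdots$ of $E$, with $f_0\in Q_1$, such that $Q_{k+1}$ contains:

- the set $J_1(Q_k)$;
- for each $f\in Q_k\cap F_m(A)$ and each rational $\delta>0$, four vectors $y,g,y',g'$ as in (4.2).

Put $Q=\bigcup_kQ_k$ and $Y=\overline Q$. Then $Y$ is a separable Banach space with the fixed point property, and $J_1(Y)\subset Y$. The operator $A_Y=A\cap(Y\times Y)$ is accretive. It satisfies $R(I+A_Y)=Y$, because $(J_1x,x-J_1x)\in A_Y$ for $x\in Y$.

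By construction, the closed set $F_m(A_Y)$ contains $Q\cap B(f_0,\rho)$, and so it contains $Y\cap B(f_0,\rho)$. By (4.3) for $A_Y$, this ball of $Y$ lies in $N(A_Y)$. That contradicts Proposition 4.3 and Baire's theorem, and the claim is proved.

Thus $G=E\setminus N(A)$ is a dense $G_\delta$ set. The first assertion follows exactly as in Theorem 4.4. For the second, if (1.6) is bounded, then Lemma 4.1 for $A-f$ and Lemma 2.3 give $f\in R(A)$. $\square$

In particular, for generic $f$, compactness of the domain can be replaced by boundedness in these spaces.

**Corollary 4.6.** *Let $E$ have the fixed point property and let $A$ be m-accretive. Suppose that $A^{-1}$ maps bounded sets to bounded sets, as it does when $D(A)$ is bounded. Then for all $f$ in a dense $G_\delta$ subset of $E$, every sequence (1.6) with parameters satisfying (4.1) converges strongly to the unique solution of $f\in Ax$.*

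*Proof.* By Theorem 4.5 it suffices to show that $R(A)=E$. Fix $f\in E$ and $(x,u)\in A$. Put $z_k=J_k(x+kf)$ and $g_k=f+(x-z_k)/k\in Az_k$. By (iii) for $A-f$, we have $\|g_k-f\|\le\|u-f\|$. Hence $\{z_k\}$ is bounded, and then $g_k\to f$. Now apply Lemma 2.3. $\square$

Proposition 4.3 also applies to Mann's original iteration.

**Corollary 4.7.** *Let $E$ be a separable Banach space, let $T:E\to E$ be nonexpansive, and let $\sum\alpha_n(1-\alpha_n)=\infty$. For every $f\in R(I-T)$ outside a $\sigma$-porous set depending only on $T$, the iteration*
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)(Tx_n+f)$$
*converges strongly, from every initial point, to the unique fixed point of $T+f$.*

*Proof.* The operator $A=I-T$ is accretive. Let $f\in R(A)\setminus N(A)$. By [4], when $\sum\alpha_n(1-\alpha_n)=\infty$, the Mann iterates of a nonexpansive self-mapping $S$ of a bounded convex subset of a normed space satisfy $\|x_n-Sx_n\|\to0$. Apply this to $S=T+f$ on a closed ball that is centered at the fixed point and contains $x_0$. We obtain $Ax_n\to f$, and (2.2) finishes the proof. $\square$

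We close with two examples concerning the hypotheses.

**Example 4.8.** The condition $\sum r_n^2=\infty$ is necessary in Theorems 4.2, 4.4 and 4.5. Let $E=\mathbb C$ and $Az=iz$. For any $f$, the solution $p=-if$ and the sequence (1.6) satisfy
$$|x_{n+1}-p|^2=\frac{1+\alpha_n^2r_n^2}{1+r_n^2}|x_n-p|^2\ge e^{-r_n^2}|x_n-p|^2.$$
If $\sum r_n^2<\infty$, then $x_n\not\to p$ for every $f$ and every $x_0\ne p$.

**Example 4.9.** Neither separability in Theorem 4.4 nor the fixed point property in Theorem 4.5 can be omitted. Let $\Gamma$ be $\mathbb N$ or the first uncountable ordinal $\omega_1$, and let $E=c_0(\Gamma)$. Define
$$(Tx)_\gamma=\min\Big\{x_\gamma^+,\ \big(1-\sup_{\beta>\gamma}|x_\beta|\big)^+\Big\}.$$
Then $0\le(Tx)_\gamma\le\min\{|x_\gamma|,1\}$ and $T:E\to E$ is nonexpansive, so $A=I-T$ is m-accretive. The point $y=J_r(x+rf)$ satisfies
$$(1+r)y=x+r(Ty+f). \tag{4.4}$$
Hence $\|y\|\le\max\{\|x\|,1+\|f\|\}$, and every sequence (1.6) is bounded.

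Let $O_m$ be the set of all $f$ for which there is $\beta\in\Gamma$ with
$$f_\beta>0\qquad\text{and}\qquad\sup_{\gamma\ge\beta}|f_\gamma|<1/m.$$
This set is open. It is dense, since one may add a small positive coordinate beyond the support of any finitely supported vector. So $O=\bigcap_mO_m$ is a dense $G_\delta$ set.

Fix $f\in O$, with corresponding indices $\beta_m$, and put
$$\Gamma_f=\{\gamma:\ f_\beta\ne0\text{ for some }\beta\ge\gamma\}.$$
We claim that no solution of $Ax=f$ vanishes outside $\Gamma_f$. Each $\gamma\in\Gamma_f$ is smaller than $\beta_m$ for large $m$. Hence, if $x\in E$ vanishes outside $\Gamma_f$, then $\sup_{\gamma\ge\beta_m}|x_\gamma|<1/2$ for large $m$. For such $m$,
$$(Ax)_{\beta_m}=x_{\beta_m}-x_{\beta_m}^+\le0<f_{\beta_m}.$$
This proves the claim.

If $\Gamma=\mathbb N$, then $\Gamma_f=\Gamma$, because $f$ has infinite support. Thus every $f\in O$ lies outside $R(A)$, although its iterates are bounded. The conclusion of Theorem 4.5 therefore fails in $c_0$.

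If $\Gamma=\omega_1$, then $R(A)=E$. Indeed, given any $f\in E$, choose $\gamma$ beyond its countable support and let $e_\gamma$ be the corresponding unit vector. Then $T(f+e_\gamma)=e_\gamma$, so $A(f+e_\gamma)=f$. On the other hand, (4.4) and $|(Ty)_\gamma|\le|y_\gamma|$ show that the iterates starting from $x_0=0$ vanish outside $\Gamma_f$. So for every $f\in O$ the equation is solvable, but no weak cluster point of these iterates is a solution. The conclusion of Theorem 4.4 therefore fails in $c_0(\omega_1)$.

## References

[1] J.-B. Baillon and R. E. Bruck, *The rate of asymptotic regularity is $O(1/\sqrt n)$*, in Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, New York, 1996, pp. 51–81.

[2] H. Brézis and P.-L. Lions, *Produits infinis de résolvantes*, Israel J. Math. **29** (1978), 329–345.

[3] P. L. Combettes and J. I. Madariaga, *Almost supermartingale extensions of Olivier's theorem*, arXiv:2607.02489, 2026.

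[4] R. Cominetti, J. A. Soto and J. Vaisman, *On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis*, Israel J. Math. **199** (2014), 757–772.

[5] T. Domínguez Benavides, G. López Acedo and H. K. Xu, *Iterative solutions for zeros of accretive operators*, Math. Nachr. **248–249** (2003), 62–71.

[6] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim. **29** (1991), 403–419.

[7] A. Hochart, *An accretive operator approach to ergodic problems for zero-sum games*, arXiv:1605.04520, 2016.

[8] S. Kamimura and W. Takahashi, *Weak and strong convergence of solutions to accretive operator inclusions and applications*, Set-Valued Anal. **8** (2000), 361–374.

[9] P. S. Kenderov, *Monotone operators in Asplund spaces*, C. R. Acad. Bulgare Sci. **30** (1977), 963–964.

[10] W. A. Kirk, *A fixed point theorem for mappings which do not increase distances*, Amer. Math. Monthly **72** (1965), 1004–1006.

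[11] Y. Kobayashi, *Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups*, J. Math. Soc. Japan **27** (1975), 640–665.

[12] W. R. Mann, *Mean value methods in iteration*, Proc. Amer. Math. Soc. **4** (1953), 506–510.

[13] O. Nevanlinna and S. Reich, *Strong convergence of contraction semigroups and of iterative methods for accretive operators in Banach spaces*, Israel J. Math. **32** (1979), 44–58.

[14] OpenAI, *Fixed points of nonexpansive maps in reflexive Banach spaces*, preprint, September 2026, github.com/openai/math.

[15] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc. **73** (1967), 591–597.

[16] D. Preiss and L. Zajíček, *Stronger estimates of smallness of sets of Fréchet nondifferentiability of convex functions*, Rend. Circ. Mat. Palermo (2) Suppl. **3** (1984), 219–223.

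[17] S. Reich and A. J. Zaslavski, *Convergence of Krasnoselskii–Mann iterations of nonexpansive operators*, Math. Comput. Modelling **32** (2000), 1423–1431.

[18] W. Takahashi, *Nonlinear Functional Analysis: Fixed Point Theory and its Applications*, Yokohama Publishers, Yokohama, 2000.

[19] L. Veselý, *Some new results on accretive multivalued operators*, Comment. Math. Univ. Carolin. **30** (1989), 45–55.

[20] H. Wang and Y. Song, *An iteration method for zeros of accretive operators in Banach spaces*, J. Nonlinear Convex Anal. **15** (2014), 967–978.

[21] X. Wang, *Most maximally monotone operators have a unique zero and a super-regular resolvent*, arXiv:1301.6443, 2013.
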